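\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\M}{\boldsymbol{M}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rw}{\mathcal{R}_{\mathrm{wst}}}
\newcommand{\Ma}{\mathcal{M}_{\mathrm{aware}}}
\newcommand{\Mb}{\mathcal{M}_{\mathrm{blind}}}
\newcommand{\eps}{\varepsilon}
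\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\LARGE\bf The price of missing group labels in the overparameterized regime, and the minimax optimality of large-step SGD\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Overparameterized classifiers often fail on groups that are rare in the training set. The standard remedy, importance weighting, needs the group of every example. We determine what this knowledge is worth for Gaussian mixtures with any number of groups, group means separable with margin $\gamma$, and general noise covariance $\Sig$. With $n$ examples and smallest group size $m$, the overparameterized problem is governed by $L\approx m\gamma^4/\tr(\Sig^2)$. With group labels, the minimax worst-group error is $e^{-(1+o(1))L/2}$. Without them there is an \emph{all-or-nothing} transition. When $L$ is below a constant times $\log(n/m)$, no estimator asymptotically beats random guessing. When $L\gg\log(n/m)$, a polynomial-time estimator attains the same exponent $L/2$. Moreover, plain hinge-loss SGD with a \emph{large step size}, run until it fits all the data, attains both the threshold and the exponent up to constant factors. It does so even on data where small steps or full batches give worst-group error above $1/2$.
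\end{abstract}

\section{Introduction}\label{sec:intro}
A classifier that fits its training set can be accurate on average and still fail on a group that contributed few examples, particularly when the majority carries a spurious feature~\cite{sagawa}. Importance weighting can repair this. Lai and Muthukumar~\cite{lai} study a two-group Gaussian mixture in dimension $d$, with signal strength $R_+$ and $n_-$ minority examples out of $n$. When the core and spurious features are equally strong, they show that weighting raises the worst-group error exponent of minimum-norm interpolation from order $R_+^2n_-^2/(nd)$ to order $R_+^2n_-/d$. Their weights also lower the majority's exponent to this level. They ask whether this tradeoff is unavoidable, and whether an inductive bias other than the $\ell_2$-norm could do better.

The weights are computed from \emph{group labels}, which are often unavailable. The groups may not even be known to exist. In experiments, much of the benefit can be recovered without labels, by upweighting misclassified examples~\cite{jtt} or just by raising the learning rate~\cite{barsbey,mirzaie}. This raises two questions about the overparameterized regime. How much is necessarily lost without group labels? And does ordinary training lose more than that?

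\paragraph{Our contributions:}
We answer both questions for a class of mixtures that contains the model of~\cite{lai}. It allows any number of groups, any bounded arrangement of their means with margin $\gamma$, and anisotropic noise. Let $m$ be the smallest group size and let $L$ be the signal-to-noise ratio in Eq.~\eqref{eq:L}.
\begin{itemize}
\item \emph{Group labels are worth a factor of at most order $\log(n/m)$ in sample size, and this is tight.} With labels, the minimax worst-group error is $e^{-(1+o(1))L/2}$. Without labels it tends to $1/2$ below a threshold of order $\log(n/m)$ (Theorem~\ref{thm:blind}). Well above the threshold, labels do not improve even the constant in the exponent (Theorem~\ref{thm:upper}(b) and Corollary~\ref{cor:minimax}).
\item \emph{Large-step SGD is minimax optimal up to constants.} Hinge-loss SGD with step size of order $1/(m\gamma^2)$ ends at an interpolating classifier with worst-group error $e^{-\Omega(L)}$, all the way down to the threshold (Theorem~\ref{thm:upper}(a)). It uses no weights, regularization or early stopping. With small steps or full batches the same algorithm can be worse than guessing (Proposition~\ref{pro:small}).
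\item \emph{Over this class, the robustness-accuracy tradeoff is unavoidable.} Any estimator that matches a coin flip on the minority has majority exponent $O(m\gamma^4/\tr(\Sig^2))$ on some instance, however large the majority is (Proposition~\ref{pro:tradeoff}).
\end{itemize}
The upper bounds come from deleting the diagonal of the Gram matrix. The resulting ``hollow'' form tracks the signal in every short sum of examples, even when the $\ell_2$-norm of that sum is almost all noise. The logarithmic lower bound hides one minority inside the majority, so that it looks like a second minority with the opposite label.

\paragraph{Organization of paper:}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:results} gives the model and results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems, and Section~\ref{sec:conclusion} lists what remains open. The appendices contain all remaining proofs.

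\subsection{Related work}\label{sec:related}
The spurious-feature mixture is due to Sagawa et al.~\cite{sagawa}. Weighted interpolators for it and for related models are analyzed in~\cite{kini,wang,behnia,lai}. These works study particular estimators whose weights use group or class membership. Table~\ref{tab:comparison} compares the closest of them with our result. Minimax lower bounds with known groups were proved for a nonparametric model in~\cite{chatterji}. For a single group, the ratio $L$ with $m=n$ is familiar from benign overfitting~\cite{cao} and from the minimax analyses of~\cite{ndaoud,minsker}. Our Proposition~\ref{pro:aware} is a variant of the latter lower bounds.

Methods that avoid group labels include distributionally robust optimization~\cite{hashimoto}, clustering~\cite{sohoni} and retraining on errors~\cite{jtt}. Barsbey et al.~\cite{barsbey} show experimentally that large learning rates improve robustness to spurious correlations. Mirzaie et al.~\cite{mirzaie} identify batch size as a second factor, and prove for linear models that the implicit regularization of SGD reduces reliance on the spurious feature. Ranade and Sahai~\cite{ranade} are closest to our mechanism. In a single-spike regression model without groups, they show that one pass of large-step SGD nearly matches the best predictor in the span of the data, at the cost of a large training error. We are not aware of earlier work that determines the minimax worst-group error without group labels in the overparameterized regime, or shows that SGD attains it.

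Our proofs borrow several ideas. The analysis of SGD follows the outline of Novikoff's perceptron bound~\cite{novikoff} and uses sample compression~\cite{lw}. Novikoff's bound itself allows about $d/\gamma^2$ updates, which exceeds $n$ in the regime of~\cite{lai}. Gram matrices with deleted diagonal are used for clustering in~\cite{ndaoud,abbe}. With the diagonal kept, our second estimator would be a discrete version of the reduced-convex-hull form of the support vector machine~\cite{bennett}. The second-moment calculation in Section~\ref{sec:lower} is of the kind used for submatrix detection~\cite{butucea}.

\subsection{Notation}
Vectors and matrices are bold. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|\w\|_{\Sig}^2=\w^\top\Sig\w$. We write $\one_S$ for the indicator vector of $S\subseteq[n]=\{1,\dots,n\}$. The standard Gaussian tail function is $Q$, so $Q(t)\le e^{-t^2/2}$ for $t\ge0$. The symbols $C,C_1,C_2,\dots$ are positive universal constants. We have not optimized numerical constants.

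\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\caption{Worst-group error exponents for two groups with equally strong core and spurious features. The last row requires $n_-\ge C$ and $R_+^2n_-/d\ge C\log(en/n_-)$.}\label{tab:comparison}
\begin{tabular}{|l|c|c|c|}
\hline
Estimator & Group labels & Exponent & Assumed order of $d$, at least\\
\hline\hline
Minimum-norm interpolation~\cite{lai} & no & $\Theta(R_+^2n_-^2/(nd))$ & $nR_++n^2\log n$\\ \hline
Vector-scaling loss~\cite{behnia} & yes & $\Omega(R_+^2/d)$ & $nR_++n^2\log n$\\ \hline
Weighted interpolation~\cite{lai} & yes & $\Theta(R_+^2n_-/d)$ & $nR_++n^2\log n$\\ \hline
\textbf{Large-step SGD (Theorem~\ref{thm:upper})} & \textbf{no} & $\Omega(R_+^2n_-/d)$ & $n_-R_+$\\ \hline
\end{tabular}
\end{table}

\section{Our minimax error characterizations}\label{sec:results}

\paragraph{Data distribution.}
There are $K$ groups, with means $\bmu_1,\dots,\bmu_K\in\mathbb{R}^d$. An example from group $g$ has a uniform label $y\in\{\pm1\}$ and features
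\[
\x=y\bmu_g+\z,\qquad \z\sim\mathcal N(\zero,\Sig)\text{ independent of }y,
\]
where $\Sig$ is positive definite. We put $\sigma^2=\|\Sig\|$ and $F^2=\tr(\Sig^2)$.

\paragraph{Training dataset.}
The examples $(\x_i,y_i)$, $i\in[n]$, are independent, and example $i$ comes from group $g_i$. An \emph{instance} consists of $K$, the means, and the assignment $g_1,\dots,g_n$. The class $\mathcal P=\mathcal P(n,m,\gamma,\rho,\Sig)$ contains all instances in which
\begin{itemize}
\item every group has at least $m$ training examples;
\item some unit vector $\w_*$ satisfies $\ip{\w_*}{\bmu_g}\ge\gamma>0$ for all $g$;
\item $\|\bmu_g\|\le\rho$ for all $g$.
\end{itemize}
The model of~\cite{lai} has $\Sig=\I_d$ and two means $\bmu_\pm=\bmu_c\pm\bmu_s$, where the core feature $\bmu_c$ is orthogonal to the spurious feature $\bmu_s$. It lies in $\mathcal P$ with $m=n_-$, $\gamma=\|\bmu_c\|$ and $\rho^2=R_+=\|\bmu_c\|^2+\|\bmu_s\|^2$. Our bounds are stated in terms of
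\begin{equation}\label{eq:L}
L=\frac{\gamma^4}{\gamma^2\sigma^2+F^2/m}\qquad\text{and}\qquad \bar L=\frac{m\gamma^4}{F^2}.
\end{equation}
We call the problem \emph{overparameterized} when $F^2\gg m\gamma^2\sigma^2$, in which case $L\approx\bar L$. For $\Sig=\I_d$ this means $d\gg m\gamma^2$, and $d$ may be arbitrarily larger than $n$.

\paragraph{Assumptions on data.}
The first assumption is used for upper bounds and the second for lower bounds.
\begin{assumption}\label{asm:upper}
For some $\eps\in(0,10^{-4}]$, we have $L\ge\eps^{-2}\log(en/m)$ and $m\ge\eps^{-2}\rho^2/\gamma^2$.
\end{assumption}
\begin{assumption}\label{asm:lower}
We have $n\ge3m$, $\rho\ge6\gamma$ and $F^2\ge4\sigma^4$.
\end{assumption}

\paragraph{Estimators.}
An estimator returns a classifier $f:\mathbb{R}^d\to\{\pm1\}$. It is \emph{group-blind} if it sees only $(\x_i,y_i)_{i\le n}$, and \emph{group-aware} if it also sees $(g_i)_{i\le n}$. In our lower bounds it may be nonlinear, randomized and computationally unbounded, and it may know the parameters of $\mathcal P$. Our upper bounds use two group-blind linear estimators.

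The first is \emph{SGD on the hinge loss}, with step size $\eta$ per example:
\begin{equation}\label{eq:sgd}
\w_0=\zero,\qquad \w_{t+1}=\w_t+\eta\sum_{i\in\mathcal A_t}y_i\x_i,\qquad \mathcal A_t=\{i\in\mathcal B_t: y_i\ip{\w_t}{\x_i}<1\}.
\end{equation}
The batches $\mathcal B_t\subseteq[n]$ may be random, cyclic or adversarial, provided every index appears infinitely often. Each element of each $\mathcal A_t$ counts as one \emph{update}. If there are finitely many updates, we call the final iterate $\hat\w_{\mathrm{SGD}}$. It then satisfies $y_i\ip{\hat\w_{\mathrm{SGD}}}{\x_i}\ge1$ for all $i$.

The second is the \emph{hollow estimator} with subset size $k$. For $S\subseteq[n]$ with $|S|=k$, let
\[
H(S)=\sum_{i,j\in S,\ i\ne j}y_iy_j\ip{\x_i}{\x_j}.
\]
Start from any such $S$. While exchanging an element of $S$ for one outside $S$ lowers $H(S)$ by more than $2|H(S)|/k^2$, make the exchange. Return $\hat\w_{\mathrm{H}}=\sum_{i\in S}y_i\x_i$.

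\paragraph{Generalization error.}
Let $\Risk_g(f)$ be the probability that $f$ misclassifies a fresh example from group $g$, and let $\Rw(f)=\max_g\Risk_g(f)$. For the linear classifier given by $\w\neq\zero$,
\begin{equation}\label{eq:Q}
\Risk_g(\w)=Q\big(\ip{\w}{\bmu_g}/\|\w\|_{\Sig}\big).
\end{equation}
The minimax errors $\Ma$ and $\Mb$ are $\inf_{\hat f}\sup_{\mathcal P}\E\,\Rw(\hat f)$, with the infimum over group-aware and group-blind estimators respectively. A constant classifier shows that $\Ma\le\Mb\le1/2$.

\subsection{Error analysis results}
We begin with what can be achieved without group labels.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm:upper}, for every instance in $\mathcal P$, the following hold with probability at least $1-2e^{-L}$.
\begin{enumerate}
\item[(a)] Suppose $\tr\Sig\ge m\gamma^2$. For every step size with $8\le\eta m\gamma^2\le16$ and every sequence of batches of size at most $\eps m\gamma^2/\rho^2$, SGD makes at most $3m/8$ updates, and
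\[
\Rw(\hat\w_{\mathrm{SGD}})\le\exp(-C_1L).
\]
\item[(b)] With $k=\lfloor(1-\eps^{2/3})m\rfloor$, the hollow estimator makes at most $m^2\log(2\rho/\gamma)$ exchanges, and
\[
\Rw(\hat\w_{\mathrm H})\le\exp\big(-(1-22\eps^{2/3})L/2\big).
\]
\end{enumerate}
\end{theorem}

Batch size one is always allowed in (a). The proof uses the lower bound $m$ only for the group being evaluated, so the presence of smaller groups does no harm to the larger ones. The step size therefore sets a resolution: within the range of the theorem, SGD protects every group with at least about $8/(\eta\gamma^2)$ examples. It fits all the data before it has used even half the examples of any such group, and the unused examples certify that the group has been learned. The estimator in (b) has the single parameter $k$, and is not given $\gamma$, $\Sig$ or the number of groups.

Assumption~\ref{asm:upper} asks for $L\gtrsim\log(n/m)$. Our second theorem shows that every group-blind estimator needs this, even if there are only three groups.

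\begin{theorem}\label{thm:blind}
Under Assumption~\ref{asm:lower}, if $\bar L\le C_2\log(n/m)$, where $C_2=1/2592$, then
\[
\Mb\ge\frac12-\Big(\frac mn\Big)^{1/16}-7\sqrt{\bar L/m}.
\]
\end{theorem}

The exponent in Theorem~\ref{thm:upper} is also optimal, even among group-aware estimators.

\begin{proposition}\label{pro:aware}
Under Assumption~\ref{asm:lower}, put $L'=\bar L\,(1-\gamma^2/\rho^2)^{-2}(1-\sigma^4/F^2)^{-1}$. Then
\[
\Ma\ge\max\Big\{Q(\gamma/\sigma),\ \frac12\exp\Big(-\frac{L'}2-\frac{L'}{4m}-\sqrt{L'}\Big)\Big\}\ge C_3e^{-C_4L}.
\]
\end{proposition}

Together these results determine the value of group labels.

\begin{corollary}\label{cor:minimax}
Consider a sequence of classes along which $n/m$, $L$, $F^2/(m\gamma^2\sigma^2)$ and $\rho/\gamma$ tend to infinity, and $(\rho/\gamma)^2\log(n/m)=o(m)$. Then
\[
\Ma=e^{-(1+o(1))L/2},\qquad
\Mb=\begin{cases}\frac12-o(1)&\text{if }\bar L\le C_2\log(n/m),\\[2pt]
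e^{-(1+o(1))L/2}&\text{if }\bar L/\log(n/m)\to\infty.\end{cases}
\]
\end{corollary}

The ratio $\rho/\gamma$ may grow arbitrarily slowly. If it is a constant at least $6$, the same proof determines the exponents within a factor of $1.06$. In terms of sample size, suppose that the smallest group is a fraction $\pi=m/n$ of the data. In this regime, the number of examples needed for worst-group error $\delta$ has order
\[
\frac{\tr(\Sig^2)}{\pi\gamma^4}\log\frac1\delta\quad\text{with group labels},\qquad
\frac{\tr(\Sig^2)}{\pi\gamma^4}\log\frac1{\pi\delta}\quad\text{without them}.
\]
Large-step SGD attains the second order, since $\tr\Sig\ge F^2/\sigma^2\ge m\gamma^2$ here.

Our guarantees give the majority the same exponent as the minority. Over $\mathcal P$, no estimator can avoid this.

\begin{proposition}\label{pro:tradeoff}
Under Assumption~\ref{asm:lower}, consider the instances in $\mathcal P$ with two groups, group $1$ of size $n-m$ and group $2$ of size $m$. If a group-aware estimator has $\E\Risk_2\le1/2$ on all of them, then it has $\E\Risk_1\ge\frac14e^{-C_5\bar L}$ on one of them.
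\end{proposition}

This bound does not improve with $n$, whereas an estimator that abandons the minority can replace $m$ by $n-m$ in Eq.~\eqref{eq:L}. Finally, both large steps and small batches matter in Theorem~\ref{thm:upper}(a).

\begin{proposition}\label{pro:small}
Take $\Sig=\I_d$ and means $\bmu_\pm=\bmu_c\pm\bmu_s$, with $\bmu_c\perp\bmu_s$, $\|\bmu_c\|^2=\gamma^2$ and $\|\bmu_s\|^2=2\gamma^2$. Let the group with mean $\bmu_-$ have $m\le n/40$ examples. Suppose $\gamma^2\ge C\log n$ and $d\ge C(n\gamma^2+n^2\log n)$ for a large enough $C$. With probability at least $1-1/n$, iteration~\eqref{eq:sgd} ends with $\Rw(\hat\w_{\mathrm{SGD}})>1/2$ in both of the following cases: $\eta\le2/d$ with any batches, and $\mathcal B_t=[n]$ with any $\eta>0$.
\end{proposition}

These conditions allow $\gamma^2\asymp d/n$, for which $L\asymp md/n^2$ can be arbitrarily large. On such data, a change of step size alone moves the worst-group error from above $1/2$ to $e^{-\Omega(L)}$. Both classifiers fit every training example.

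\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
The proof has four steps. Steps 1 and 2 describe all short sums of training examples at once. Steps 3 and 4 are then deterministic arguments about the two estimators.

\medskip\noindent\textbf{Step 1.}
Dividing the features by $\gamma$ and multiplying $\eta$ by $\gamma^2$ changes neither $L$ nor the errors, so we take $\gamma=1$. Then
\begin{equation}\label{eq:norm}
\sigma^2+F^2/m=1/L,\qquad 1\le\rho^2\le\eps^2m.
\end{equation}
Put $\bu_i=y_i\x_i=\bmu_{g_i}+\bze_i$. The $\bze_i$ are independent $\mathcal N(\zero,\Sig)$ vectors.

\begin{definition}
For a vector $\bc\in\mathbb Z_{\ge0}^n$ of counts, let
\[
\w(\bc)=\sum_ic_i\bu_i,\qquad \bs(\bc)=\sum_ic_i\bmu_{g_i},\qquad H(\bc)=\sum_{i\ne j}c_ic_j\ip{\bu_i}{\bu_j}.
\]
Let $\mathcal C$ be the set of such vectors with $1\le\|\bc\|_1\le m$.
\end{definition}
Thus $H(S)=H(\one_S)$. The margin and radius conditions give
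\begin{equation}\label{eq:s}
\|\bc\|_1\le\ip{\w_*}{\bs(\bc)}\le\|\bs(\bc)\|\le\rho\|\bc\|_1.
\end{equation}

\medskip\noindent\textbf{Step 2.}
The next lemma says that the hollow form measures the signal, bounds the test variance, and transfers margins from unused examples to their group. It is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{asm:upper} with $\gamma=1$, the following hold with probability at least $1-2e^{-L}$, simultaneously for all $\bc\in\mathcal C$. We write $\w=\w(\bc)$ and $\bs=\bs(\bc)$.
\begin{enumerate}
\item[(i)] $\big|H(\bc)-\|\bs\|^2\big|\le\eps\|\bs\|^2+50\eps m\|\bc\|^2$.
\item[(ii)] $\|\w\|_{\Sig}^2\le(1+50\eps)\max\{\|\bs\|^2,\,m\|\bc\|^2\}/L$.
\item[(iii)] For each group $g$ such that $J=\{j:g_j=g,\ c_j=0\}$ is nonempty,
\[
\frac{\ip{\w}{\bmu_g}}{\|\w\|_{\Sig}}\ge\min_{j\in J}\frac{\ip{\w}{\bu_j}}{\|\w\|_{\Sig}}-4\eps\sqrt{\frac{mL}{|J|}}.
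\]
\item[(iv)] If $\tr\Sig\ge m$, then $\|\bu_i\|^2\ge m/4$ for all $i$.
\end{enumerate}
\end{lemma}
We work on this event from now on.

\medskip\noindent\textbf{Step 3.}
We prove (a). Let $\theta=1/\eta\in[m/16,m/8]$, and note that $52\eps m\le\theta/4$. We have $\w_t=\eta\,\w(\bc_t)$, where $\bc_t=\sum_{t'<t}\one_{\mathcal A_{t'}}$. Every $i\in\mathcal A_t$ satisfies $\ip{\w(\bc_t)}{\bu_i}<\theta$, so
\begin{equation}\label{eq:onestep}
\|\w(\bc_{t+1})\|^2\le\|\w(\bc_t)\|^2+2\theta|\mathcal A_t|+H(\one_{\mathcal A_t})+\sum_{i\in\mathcal A_t}\|\bu_i\|^2 .
\end{equation}
By (i), Eq.~\eqref{eq:s} and $|\mathcal A_t|\le\eps m/\rho^2$,
\[
H(\one_{\mathcal A_t})\le2\rho^2|\mathcal A_t|^2+50\eps m|\mathcal A_t|\le\theta|\mathcal A_t|/4.
\]
Fix a time $t$, and write $\bc=\bc_t$ and $T=\|\bc\|_1$ for the number of updates so far. Sum Eq.~\eqref{eq:onestep} over the earlier times and substitute $\|\w(\bc)\|^2=H(\bc)+\sum_ic_i^2\|\bu_i\|^2$. This gives
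\begin{equation}\label{eq:key}
H(\bc)+\sum_ic_i(c_i-1)\|\bu_i\|^2\le\tfrac94\theta T.
\end{equation}
The large terms $\|\bu_i\|^2$, which dominate Novikoff's bound, now appear only on the left and with nonnegative coefficients.

Suppose that $1\le T\le m$. By (i), $H(\bc)\ge\frac56\|\bs(\bc)\|^2-\frac\theta4\|\bc\|^2$. By (iv), the sum in Eq.~\eqref{eq:key} is at least $2\theta(\|\bc\|^2-T)$. Hence
\[
\tfrac56\|\bs(\bc)\|^2+\tfrac74\theta\big(\|\bc\|^2-T\big)\le\tfrac52\theta T.
\]
Both terms on the left are nonnegative. With Eq.~\eqref{eq:s} we get $T^2\le\|\bs(\bc)\|^2\le3\theta T$, and therefore
\begin{equation}\label{eq:invariant}
T\le\|\bs(\bc)\|\le3\theta\le\tfrac38m,\qquad \|\bc\|^2\le\tfrac{17}7T\le m.
\end{equation}
One batch raises $T$ by at most $\eps m$, so it cannot take $T$ from at most $3m/8$ to above $m$. By induction, Eq.~\eqref{eq:invariant} holds at all times, and there are at most $3m/8$ updates.

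Let $\bc$ be the final count vector. Every example is visited after the last update, so $\ip{\w(\bc)}{\bu_j}\ge\theta\ge m/16$ for all $j$. By (ii) and Eq.~\eqref{eq:invariant}, $\|\w(\bc)\|_{\Sig}^2\le2m^2/L$. Every group has at least $m/2$ examples with $c_j=0$. So (iii) gives, for every $g$,
\[
\frac{\ip{\w(\bc)}{\bmu_g}}{\|\w(\bc)\|_{\Sig}}\ge\Big(\frac1{16\sqrt2}-4\sqrt2\,\eps\Big)\sqrt L\ge\frac{\sqrt L}{24}.
\]
Eq.~\eqref{eq:Q} now gives (a).

\medskip\noindent\textbf{Step 4.}
We prove (b). Since $1/m\le\eps^2$, we have $k/m\ge1-\eps^{2/3}-\eps^2\ge1/2$. For $|S|=k$, put $\bs=\bs(\one_S)$. Eq.~\eqref{eq:s} gives $m\|\one_S\|^2=mk\le(m/k)\|\bs\|^2$. So (i) and (ii) become
\begin{equation}\label{eq:subset}
\big|H(S)-\|\bs\|^2\big|\le101\eps\|\bs\|^2,\qquad \|\w(\one_S)\|_{\Sig}^2\le(1+50\eps)\frac{m}{kL}\|\bs\|^2.
\end{equation}
In particular $k^2/2\le H(S)\le2\rho^2k^2$. Each exchange multiplies $H$ by at most $1-2/k^2$, so there are at most $k^2\log(2\rho)$ exchanges.

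Let $S$ be the final set and $\w=\hat\w_{\mathrm H}$. For $i\in S$ and $j\notin S$, the change in $H$ from exchanging $i$ for $j$ is
\[
2\ip{\w-\bu_i}{\bu_j}-2\ip{\w-\bu_i}{\bu_i}\ge-2H(S)/k^2.
\]
Summing over $i\in S$ gives $(k-1)\ip{\w}{\bu_j}-H(S)\ge-H(S)/k$. Thus, for every $j\notin S$,
\[
\ip{\w}{\bu_j}\ge H(S)/k\ge(1-101\eps)\|\bs\|^2/k\ge(1-101\eps)\|\bs\|.
\]
Every group has at least $m-k\ge\eps^{2/3}m$ examples outside $S$. By (iii) and Eq.~\eqref{eq:subset},
\begin{equation}\label{eq:sharpmargin}
\min_g\frac{\ip{\w}{\bmu_g}}{\|\w\|_{\Sig}}\ge\Big((1-126\eps)\sqrt{k/m}-4\eps^{2/3}\Big)\sqrt L\ge(1-11\eps^{2/3})\sqrt L.
\end{equation}
Eq.~\eqref{eq:Q} gives (b). \qed

\section{Proof of Theorem~\ref{thm:blind}}\label{sec:lower}
We construct a random three-group instance (Step 1) and reduce the claim to a bound on a Kullback--Leibler divergence (Step 2). The training set may reveal that a hidden group exists, so we cannot argue that it is close in total variation to a sample without one. We instead spread its divergence over many copies of the test point (Step 3) and bound the total by a second moment (Step 4).

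\medskip\noindent\textbf{Step 1.}
Choose coordinates in which $\Sig=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\lambda_1=\sigma^2$. For $D\subseteq[d]$ and $r>0$, put $F_D^2=\sum_{j\in D}\lambda_j^2$ and
\[
\bv(D,r)=\frac r{F_D}\sum_{j\in D}\omega_j\lambda_j\be_j,
\]
where the $\omega_j$ are independent uniform signs. This vector has norm $r$. After \emph{whitening}, that is, multiplying by $\Sig^{-1/2}$, its coordinates are $a_j\omega_j$, where
\[
a_j=r\sqrt{\lambda_j}/F_D,\qquad \sum_{j\in D}a_j^4=r^4/F_D^2.
\]
The following lemma, proved in Appendix~\ref{app:lemmas}, limits what noisy observations reveal about the signs.

\begin{lemma}\label{lem:signs}
Let $V$ consist of the coordinates in $D$ of $\ell\ge0$ observations of $\bv(D,r)$, each with independent $\mathcal N(\zero,\Sig)$ noise. Given $V$, the signs are independent. The mean $\tau_j=\E[\omega_j\mid V]$ depends only on the $j$th coordinates of the observations, and $\E\tau_j^2\le\ell a_j^2$. If $\omega$ and $\tilde\omega$ are conditionally independent draws from the posterior, then for every $h\ge0$,
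\[
\E\exp\Big(h\sum_{j\in D}a_j^2\omega_j\tilde\omega_j\Big)\le\exp\Big(\frac{r^4}{F_D^2}\Big(\ell h+\frac{h^2}2\Big)\Big).
\]
\end{lemma}

Split $\{2,\dots,d\}$ into sets $D$ and $D'$ by adding each coordinate to the set whose sum of $\lambda_j^2$ is currently smaller. Then $|F_D^2-F_{D'}^2|\le\sigma^4$, so both sums are at least $(F^2-2\sigma^4)/2\ge F^2/4$. Put $r=3\gamma$ and $\Lambda=324\bar L$, so that
\begin{equation}\label{eq:Lambda}
\max\{r^4/F_D^2,\ r^4/F_{D'}^2\}\le\Lambda/m.
\end{equation}
With independent $\bv=\bv(D,r)$ and $\bv'=\bv(D',r)$, define
\begin{equation}\label{eq:means}
\bmu_1=r\be_1,\qquad \bmu_2=-r\be_1+\bv,\qquad \bmu_3=r\be_1-\bv+\bv'.
\end{equation}
The first $m$ examples form group $2$. A uniformly random $m$-subset $S$ of the other $n-m$ examples forms group $3$. The remaining $n-2m\ge m$ examples form group $1$. The unit vector $(r\be_1+2\bv+2\bv')/(3r)$ has inner product $\gamma$ with each mean, and each mean has norm at most $\sqrt3\,r\le\rho$. So the instance always lies in $\mathcal P$.

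\medskip\noindent\textbf{Step 2.}
The training labels are independent of the instance and of the vectors $\bu_i=y_i\x_i$. We therefore treat them as internal randomness of the estimator, and regard $(\bu_i)_{i\le n}$ as the training data.

Let $P_1$ be the joint law of the training data and a test point $\x=\bmu_3+\z$. Let $P_0$ be the corresponding law with $\x=-\bmu_2+\z$. Both are averaged over the random instance. Since the noise is symmetric, every group-blind estimator satisfies
\begin{align}
\E\Risk_2(\hat f)+\E\Risk_3(\hat f)&=\tfrac12\big[P_1(\hat f(\x)=-1)+P_0(\hat f(\x)=1)\big]+\tfrac12\big[P_1(\hat f(-\x)=1)+P_0(\hat f(-\x)=-1)\big]\nonumber\\
&\ge1-\TV(P_1,P_0).\nonumber
\end{align}
By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\Mb\ge\tfrac12-\sqrt{\KL(P_1\|P_0)/8}.
\end{equation}

\medskip\noindent\textbf{Step 3.}
Whiten all vectors. Let $W$ consist of the training data and the test coordinates outside $D'$, and let $Y_1$ be the test coordinates in $D'$. Because $\bmu_3=-\bmu_2+\bv'$, the law of $W$ is the same under $P_0$ and $P_1$. Under $P_0$, the vector $Y_1$ is independent of $W$ and has the standard Gaussian law $G$.

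Fix an integer $k\ge1$. Extend $P_1$ to a law $P$ by adding observations $Y_2,\dots,Y_k$ of the same kind as $Y_1$, with the same $\bv'$ and fresh noise. Each pair $(W,Y_t)$ has law $P_1$. By convexity of the divergence,
\[
\E\KL(P_{Y_t\mid W,Y_1,\dots,Y_{t-1}}\|G)\ge\E\KL(P_{Y_t\mid W}\|G)=\KL(P_1\|P_0).
\]
Let $P^\circ$ be any law with a positive density under which $Y_1,\dots,Y_k$ are independent with law $G$ and independent of $W$. The chain rule and Jensen's inequality give
\begin{equation}\label{eq:amortize}
k\,\KL(P_1\|P_0)\le\KL(P\|P^\circ)\le\log\E_{P^\circ}\Big[\Big(\frac{dP}{dP^\circ}\Big)^2\Big].
\end{equation}

\medskip\noindent\textbf{Step 4.}
Let $V$ consist of the coordinates in $D$ of the group-$2$ examples and of the negated test point. These are $m+1$ noisy observations of $\bv$. The first coordinate of each training or test vector has a mean that does not depend on $(S,\omega)$, and we subtract it. Given $(S,\omega,V)$, the entries of $(W,Y_1,\dots,Y_k)$ outside $V$ are then independent unit-variance Gaussians. Their mean array $\M$ contains the whitened $-\bv+\bv'$ for each example in $S$, the whitened $\bv'$ for each $Y_t$, and zeros elsewhere.

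Let $P^\circ$ give $V$ its true law and make all other entries independent standard Gaussians. Let $(S,\omega)$ and $(\tilde S,\tilde\omega)$ be conditionally independent draws given $V$, and put $N=|S\cap\tilde S|$. The Gaussian likelihood ratios for means $\M$ and $\tilde\M$ have inner product $e^{\ip{\M}{\tilde\M}}$ under the standard Gaussian law. Hence
\[
\E_{P^\circ}\Big[\Big(\frac{dP}{dP^\circ}\Big)^2\Big]=\E e^{\ip{\M}{\tilde\M}}
=\E\exp\Big(N\sum_{j\in D}a_j^2\omega_j\tilde\omega_j+(N+k)\sum_{j\in D'}a_j^2\omega_j\tilde\omega_j\Big).
\]
Here $N$ and the two sums are independent. Condition on $N$, and apply Lemma~\ref{lem:signs} with $\ell=m+1$ on $D$ and with $\ell=0$ on $D'$. By Eq.~\eqref{eq:Lambda} and $N\le m$, the last expectation is at most
\[
\E\exp\Big(\frac\Lambda m\Big[(m+1)N+\frac{N^2}2+\frac{(N+k)^2}2\Big]\Big)\le e^{\Lambda k^2/m}\,\E e^{4\Lambda N}.
\]
The variable $N$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $m$ and $m/(n-m)$~\cite[Theorem 4]{hoeffding}. With $\pi=m/n\le1/3$, this gives $\log\E e^{4\Lambda N}\le\frac32m\pi e^{4\Lambda}$.

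The hypothesis of the theorem says that $\Lambda\le\frac18\log(1/\pi)$. So $e^{4\Lambda}\le\pi^{-1/2}$ and $\Lambda\le\pi^{-1/8}$. Taking $k=\lceil m\pi^{1/4}\rceil$ in Eq.~\eqref{eq:amortize} yields
\[
\KL(P_1\|P_0)\le\frac{\Lambda k}m+\frac{3m\sqrt\pi}{2k}\le\frac52\pi^{1/8}+\frac{324\bar L}m.
\]
Substituting this into Eq.~\eqref{eq:pinsker} proves the theorem. \qed

\section{Conclusion}\label{sec:conclusion}
For overparameterized Gaussian mixtures with a margin, group labels change the minimax exponent only when $L=O(\log(n/m))$. Above this scale, the step size of SGD can do the work of importance weights.

We locate the transition only up to a constant factor, and its exact position is open. Our optimality statements are minimax over $\mathcal P$, and particular instances can be easier. In particular, the hard instances for Theorem~\ref{thm:blind} and Proposition~\ref{pro:tradeoff} lie outside the equal-norm two-group model of~\cite{lai}. The analysis of SGD also uses the hinge loss and clean class labels. It would be interesting to know what group labels are worth when a rare group can hide among mislabeled examples.

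\appendix

\section{Proofs of technical lemmas (Lemmas~\ref{lem:uniform} and~\ref{lem:signs})}\label{app:lemmas}
We use the following tail bound for a standard Gaussian vector $\boldsymbol g$, a symmetric matrix $\B$ and $t>0$:
\begin{equation}\label{eq:chaos}
\Pr\big[\boldsymbol g^\top\B\boldsymbol g-\tr\B>2\|\B\|_F\sqrt t+2\|\B\|t\big]\le e^{-t}.
\end{equation}
The term $2\|\B\|t$ may be dropped when $\B$ is negative semidefinite. We need only the cases where $\B$ is semidefinite~\cite[Lemma 1]{lm} or has zero diagonal~\cite[Example 2.12]{blm}.

\subsection{Proof of Lemma~\ref{lem:uniform}}
Put $t_0=\eps^2mL$ and $t=8t_0$. Assumption~\ref{asm:upper} gives $t_0\ge L$ and $t_0\ge m\log(en/m)\ge\log(en)$. Eq.~\eqref{eq:norm} gives $\sigma^2\le1/L$ and $F^2\le m/L$, so
\begin{equation}\label{eq:scales}
\sqrt{2t}=4\eps\sqrt{mL},\qquad \sigma\sqrt{2t}\le4\eps\sqrt m,\qquad 2F\sqrt t+2\sigma^2t\le22\eps m.
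\end{equation}
Fix $\bc\in\mathcal C$. Each one-sided deviation bound in parts (i)--(iii) below fails with probability at most $e^{-t}$.

\emph{Part (i).} Expanding the hollow form gives $H(\bc)=\|\bs\|^2-\sum_ic_i^2\|\bmu_{g_i}\|^2+2X+Z$, where
\[
X=\sum_jc_j\ip{\bs-c_j\bmu_{g_j}}{\bze_j},\qquad Z=\sum_{i\ne j}c_ic_j\ip{\bze_i}{\bze_j}.
\]
The subtracted sum is at most $\eps^2m\|\bc\|^2$. The variable $X$ is a centered Gaussian with standard deviation at most $\sigma\|\bc\|(\|\bs\|+\rho\|\bc\|)$. By Eq.~\eqref{eq:scales},
\[
2|X|\le8\eps\sqrt m\,\|\bc\|\big(\|\bs\|+\eps\sqrt m\,\|\bc\|\big)\le\eps\|\bs\|^2+24\eps m\|\bc\|^2.
\]
The variable $Z$ is a Gaussian quadratic form with matrix $\B=(\bc\bc^\top-\mathrm{diag}(c_i^2))\otimes\Sig$. This matrix has zero diagonal, $\|\B\|_F\le F\|\bc\|^2$ and $\|\B\|\le\sigma^2\|\bc\|^2$. Eqs.~\eqref{eq:chaos} and~\eqref{eq:scales} give $|Z|\le22\eps m\|\bc\|^2$. Adding the three bounds proves (i).

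\emph{Part (ii).} Let $\bxi=\w-\bs\sim\mathcal N(\zero,\|\bc\|^2\Sig)$ and $\Gamma=\max\{\|\bs\|^2,m\|\bc\|^2\}$. The Gaussian tail bound and Eq.~\eqref{eq:chaos} with $\B=\Sig^2$ give
\begin{align*}
2\ip{\Sig\bs}{\bxi}&\le2\sigma^3\|\bs\|\|\bc\|\sqrt{2t}\le8\eps\sigma^2\Gamma,\\
\|\bxi\|_{\Sig}^2&\le\|\bc\|^2\big(F^2+2\sigma^2F\sqrt t+2\sigma^4t\big)\le(F^2/m+22\eps\sigma^2)\Gamma.
\end{align*}
Also $\|\bs\|_{\Sig}^2\le\sigma^2\Gamma$. By Eq.~\eqref{eq:norm}, the three terms sum to at most $(1+30\eps)\Gamma/L$.

\emph{Part (iii).} The vector $\w$ is almost surely nonzero and is independent of $(\bze_j)_{j\in J}$. Given $\w$, the variable
\[
\frac1{|J|}\sum_{j\in J}\ip{\w}{\bu_j}-\ip{\w}{\bmu_g}
\]
is a centered Gaussian with variance $\|\w\|_{\Sig}^2/|J|$. It is therefore at most $\|\w\|_{\Sig}\sqrt{2t/|J|}$, which proves (iii).

We have used at most $6+K\le7n\le e^{2t_0}$ one-sided bounds for each $\bc$. Moreover,
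\[
|\mathcal C|\le\binom{n+m}m\le(2en/m)^m\le e^{2t_0}.
\]
So (i)--(iii) hold for all $\bc$ except with probability at most $e^{4t_0-t}\le e^{-L}$.

\emph{Part (iv).} Shifting a centered Gaussian vector cannot increase the probability of a ball centered at the origin~\cite{anderson}. Together with Eq.~\eqref{eq:chaos} for $\B=-\Sig$, this gives
\[
\Pr\big[\|\bu_i\|^2<m/4\big]\le\Pr\big[\|\bze_i\|^2<\tfrac14\tr\Sig\big]\le\exp\Big(-\frac{9(\tr\Sig)^2}{64F^2}\Big)\le e^{-mL/8}.
\]
The union bound over $i$ is at most $e^{t_0-mL/8}\le e^{-t_0}\le e^{-L}$. \qed

\subsection{Proof of Lemma~\ref{lem:signs}}
The prior and the noise are independent across coordinates, so the posterior is a product, and its $j$th factor depends only on the $j$th coordinates. Their sum is a sufficient statistic for $\omega_j$, and is the output of a Gaussian channel with signal-to-noise ratio $\ell a_j^2$. Pinsker's inequality and the capacity of this channel bound the mutual information on both sides:
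\[
\tfrac12\E\tau_j^2\le I(\omega_j;V)\le\tfrac12\log(1+\ell a_j^2)\le\tfrac12\ell a_j^2.
\]
Unconditionally, the products $\omega_j\tilde\omega_j$ are independent signs with means $\E\tau_j^2$. Hoeffding's lemma gives
\[
\E e^{ha_j^2\omega_j\tilde\omega_j}\le\exp\big(ha_j^2\,\E\tau_j^2+h^2a_j^4/2\big)\le\exp\big(a_j^4(\ell h+h^2/2)\big).
\]
Multiplying over $j\in D$ finishes the proof. \qed

\section{Proofs of Propositions~\ref{pro:aware} and~\ref{pro:tradeoff}}
Both proofs use the coordinates and the random vectors of Section~\ref{sec:lower}. The group assignment is fixed, so revealing it gives the estimator no further information.

\subsection{Proof of Proposition~\ref{pro:aware}}
A single group with mean $\gamma\be_1$ has Bayes error $Q(\gamma/\sigma)$, which is the first bound.

For the second, let $D=\{2,\dots,d\}$ and $r=\gamma(1-\gamma^2/\rho^2)^{-1/2}\le\rho$. Take $n-m$ examples with mean $\bmu_1=\rho\be_1$ and $m$ examples with mean $\bmu_2=\bv(D,r)$. The unit vector $\gamma(\be_1/\rho+\bmu_2/r^2)$ has inner product $\gamma$ with both means, so the instance is in $\mathcal P$. Also $m\sum_{j\in D}a_j^4=L'$.

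Let $P_\pm$ be the joint law of the training data and a group-$2$ test point with label $\pm1$. Let $P_0$ be the law in which the test point is independent pure noise. Write $\chi_j$ for the whitened test coordinates. By Lemma~\ref{lem:signs} with $\ell=m$,
\[
\frac{dP_\pm}{dP_0}=\prod_{j\in D}e^{-a_j^2/2}\cosh(a_j\chi_j)\big(1\pm\tau_j\tanh(a_j\chi_j)\big)=e^{U_1\pm U_2},
\]
where
\begin{align*}
U_1&=\sum_{j\in D}\Big[-\frac{a_j^2}2+\log\cosh(a_j\chi_j)+\frac12\log\big(1-\tau_j^2\tanh^2(a_j\chi_j)\big)\Big],\\
U_2&=\sum_{j\in D}\artanh\big(\tau_j\tanh(a_j\chi_j)\big).
\end{align*}
The error of the optimal test between $P_+$ and $P_-$, followed by Jensen's inequality, gives
\[
\E\Risk_2\ge\tfrac12\E_{P_0}e^{U_1-|U_2|}\ge\tfrac12\exp\big(\E_{P_0}U_1-\E_{P_0}|U_2|\big).
\]
Under $P_0$, the $\chi_j$ are independent standard Gaussians and are independent of the $\tau_j$. Concavity of the logarithm gives $\frac12\log(1-\tau^2\tanh^2h)\ge-\tau^2\log\cosh h$ for $|\tau|\le1$. We also have $\log\cosh h\ge h^2/2-h^4/12$. Therefore
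\[
\E_{P_0}U_1\ge\sum_{j\in D}\Big[-\frac{a_j^2}2+(1-\E\tau_j^2)\Big(\frac{a_j^2}2-\frac{a_j^4}4\Big)\Big]\ge-\frac{L'}2-\frac{L'}{4m}.
\]
The summands of $U_2$ are independent and symmetric. By convexity of $\artanh$ on $[0,1)$, the $j$th has absolute value at most $|\tau_ja_j\chi_j|$. So $\E_{P_0}U_2^2\le L'$, and the second bound follows.

The last inequality in the proposition holds because $L'\le\frac32\bar L$ and $\min\{\gamma^2/\sigma^2,\bar L\}\le2L$. \qed

\subsection{Proof of Proposition~\ref{pro:tradeoff}}
Use the random means $\bmu_1$ and $\bmu_2$ of Eq.~\eqref{eq:means}, and let $y$ be an independent uniform sign. Let $P_0$ be the law of the training data, $y$ and $\x=y\bmu_1+\z$. Let $P_1$ be the corresponding law with $\x=-y\bmu_2+\z=y\bmu_1-y\bv+\z$.

The event $A=\{\hat f(\x)=-y\}$ has $P_0(A)=\E\Risk_1$ and $P_1(A)=1-\E\Risk_2\ge1/2$, where the expectations include the random signs. The Gaussian second-moment identity, Lemma~\ref{lem:signs} with $\ell=m$ and $h=1$, and Eq.~\eqref{eq:Lambda} give
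\[
\E_{P_0}\Big[\Big(\frac{dP_1}{dP_0}\Big)^2\Big]=\E\exp\Big(\sum_{j\in D}a_j^2\omega_j\tilde\omega_j\Big)\le e^{3\Lambda/2}.
\]
By Cauchy--Schwarz, $1/4\le P_1(A)^2\le P_0(A)e^{3\Lambda/2}$. So some choice of signs has $\E\Risk_1\ge\frac14e^{-486\bar L}$. \qed

\section{Proof of Corollary~\ref{cor:minimax}}
Along the sequence, $m\to\infty$ and $\bar L/L\to1$. Since $\gamma^2/\sigma^2\ge L$, we also have $F^2/\sigma^4\to\infty$. So Assumption~\ref{asm:lower} eventually holds and $L'/L\to1$. Proposition~\ref{pro:aware} gives $\Mb\ge\Ma\ge e^{-(1+o(1))L/2}$.

If $\bar L\le C_2\log(n/m)$, then $\bar L/m\to0$, and Theorem~\ref{thm:blind} gives $\Mb\to1/2$. If $\bar L/\log(n/m)\to\infty$, then Assumption~\ref{asm:upper} holds with $\eps\to0$, and Theorem~\ref{thm:upper}(b) gives $\Mb\le e^{-(1-o(1))L/2}+2e^{-L}$.

It remains to bound $\Ma$ from above when $L$ grows arbitrarily slowly. Group labels let us average examples before selecting among them. Put $q=\lceil\log(en/m)\rceil$ and $m_q=\lfloor m/q\rfloor$, so that $qm_q/m\to1$. In each group, form $m_q$ averages of disjoint sets of $q$ vectors $\bu_i$. These are the signed examples of an instance with $Km_q$ examples, group size $m_q$ and covariance $\Sig/q$. Its signal-to-noise ratio is
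\[
L_q=\frac{\gamma^4}{\gamma^2\sigma^2/q+F^2/(q^2m_q)}=(1+o(1))\,qL.
\]
Since $K\le n/m$, this instance satisfies Assumption~\ref{asm:upper} with $\eps^2=\max\{q/L_q,\ \rho^2/(\gamma^2m_q)\}\to0$. Apply the hollow estimator to it. By Eq.~\eqref{eq:sharpmargin}, with probability at least $1-2e^{-L_q}$ the output $\w$ satisfies
\[
\min_g\frac{\ip{\w}{\bmu_g}}{\|\w\|_{\Sig}}=\frac1{\sqrt q}\min_g\frac{\ip{\w}{\bmu_g}}{\|\w\|_{\Sig/q}}\ge(1-o(1))\sqrt L.
\]
Eq.~\eqref{eq:Q} gives $\Ma\le e^{-(1-o(1))L/2}$. \qed

\section{Proof of Proposition~\ref{pro:small}}
By Gaussian tail bounds, Eq.~\eqref{eq:chaos} and a union bound, with probability at least $1-1/n$ we have, for all $i$ and $j$,
\[
|\ip{\bu_i}{\bu_j}-d\,\delta_{ij}|\le3\gamma^2+C_6\big(\gamma\sqrt{\log n}+\sqrt{d\log n}+\log n\big)\le\frac d{10n},\qquad
|\ip{\bze_i}{\bmu_-}|\le\frac{\gamma^2}2,
\]
where $\delta_{ij}$ is the Kronecker delta. Write an iterate as $\w=d^{-1}\sum_i\beta_i\bu_i$ with $\beta_i\ge0$. Then
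\[
|\ip{\w}{\bu_i}-\beta_i|\le\tfrac1{10}\max_j\beta_j.
\]

Suppose $\eta\le2/d$. If $\max_j\beta_j\le10/3$, then any coordinate that is updated has $\beta_i<4/3$, and it grows by $\eta d\le2$. By induction $\max_j\beta_j\le10/3$ at all times, so there are finitely many updates. At the end all margins are at least $1$, so $\beta_i\ge2/3$ for all $i$.

Suppose instead that $\eta>2/d$ and the batches are full. The first step sets every $\beta_i$ to $\eta d$. All margins are then at least $0.9\eta d>1$, and no further update occurs.

In both cases $\beta=\min_i\beta_i$ is positive and $\max_i\beta_i\le5\beta$. Since $\ip{\bmu_+}{\bmu_-}=-\gamma^2$ and $\|\bmu_-\|^2=3\gamma^2$,
\[
\ip{\hat\w_{\mathrm{SGD}}}{\bmu_-}\le\frac{\beta\gamma^2}d\Big(-\frac{n-m}2+\frac{35m}2\Big)<0.
\]
By Eq.~\eqref{eq:Q}, the minority error exceeds $1/2$. \qed

\end{document}
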